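# THE CLIQUE-SIZE AXIOM IN SUM-OF-SQUARES: GRAPHS VERSUS HYPERGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sum-of-Squares (SoS) relaxation of the clique problem has an exact version, with $x_1+\dots+x_n=\omega$ as an axiom, and a non-exact version (the Lasserre hierarchy), which only maximizes this sum. We prove that the two are nearly equivalent on every graph. If $\omega\ge d$, $\lambda>1$, and the non-exact value at degree $16d\lceil\log n/\log\lambda\rceil$ is at least $\lambda(\omega+d)$, then degree-$d$ SoS cannot refute the exact version. Non-exact lower bounds therefore give exact ones as a black box. We apply this to cliques in $G(n,1/2)$ and to independent sets in random graphs of average degree between $\log^2n$ and $\sqrt n$.

We also prove two separations. For constant $\lambda$, some graphs force the degree to grow by a factor $(\log n)^{\Omega(1)}$. On some 3-uniform hypergraphs, the exact version at degree 10 beats the non-exact version at degree $n^{\Omega(1)}$ by a factor $n^{\Omega(1)}$.

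## 1. Introduction

Does a semidefinite relaxation become stronger when it is told the size of the solution it must rule out? For the clique problem, one can ask SoS to maximize $x_1+\dots+x_n$, or give it the equation $x_1+\dots+x_n=\omega$ and ask for a contradiction. In the second case a proof may multiply the equation by any low-degree polynomial, so lower bounds are harder to obtain. The pseudo-calibration bound of [BHK+19] covers only the first case. Pang [Pan21] needed a new construction and a new analysis to cover the second on $G(n,1/2)$.

We compare the two formulations on arbitrary instances. The following definition includes both graphs and hypergraphs.

**Definition 1.1.** A **system** is a family of nonempty subsets, called **forbidden**, of an $n$-element set $V$. Its **rank** is the largest size of a forbidden set. A set is **feasible** if it contains no forbidden set. A graph or uniform hypergraph is the system that forbids its non-edges, so its feasible sets are its cliques.

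Polynomials in $(x_v)_{v\in V}$ are reduced modulo $x_v^2=x_v$. We write $x_S=\prod_{v\in S}x_v$ and $X=\sum_vx_v$.

**Definition 1.2.** For even $D$, a **degree-$D$ pseudo-expectation** is a linear functional $L$ on polynomials of degree at most $D$ such that

- (Default) $L1=1$;
- (Clique) $Lx_S=0$ for every infeasible $S$ with $|S|\le D$;
- (PSDness) $Lp^2\ge0$ whenever $\deg p\le D/2$.

The **non-exact value** $\mathrm{las}_D$ is the maximum of $LX$. We call $L$ **exact of size $\omega$** if also

- (Size) $L[(X-\omega)g]=0$ whenever $\deg g\le D-1$.

An exact pseudo-expectation rules out a degree-$D$ SoS refutation of Exact Clique, that is, of the Boolean and clique axioms together with $X=\omega$. It also shows that $\mathrm{las}_D\ge\omega$. Our subject is the converse of this last implication.

### 1.1. Previous work.

The early lower bounds on $G(n,1/2)$ in [MPW15, HKP15] were exact, and [HKP15] remarks that the effect of the size axiom is unclear. For $\omega=n^{1/2-\epsilon}$, [BHK+19] proved a non-exact bound at degree $\Omega(\epsilon^2\log n)$, and [Pan21] proved an exact one at degree $\Omega(\epsilon^2\log n/\log\log n)$. At degree 4, exact solutions exist up to $\omega=\Omega(\sqrt n)$ [XFQT26]. The bounds of [JPR+21, KPX24] for independent sets in sparse random graphs are non-exact.

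For random CSPs, [KOS18] enforces global equalities by replacing them with local ones. The need for general methods to satisfy equality constraints is stressed in [KM21, Pan21]. We know of no earlier converse that holds for all graphs, and no earlier separation like Theorem 2.

### 1.2. Results of the paper.

The main result assumes nothing about the graph or about how its non-exact solution was obtained.

**Theorem 1.** *Let $G$ be an $n$-vertex graph, let $d\ge2$ be even, and let $\omega\ge d$ and $\lambda>1$ be real. If*
$$\mathrm{las}_D(G)\ge\lambda(\omega+d)\qquad\text{for}\qquad D=16d\left\lceil\frac{\log n}{\log\lambda}\right\rceil,$$
*then $G$ has an exact degree-$d$ pseudo-expectation of size $\omega$.*

So the size axiom is worth at most a factor $n^\epsilon$ in the size together with a factor $O(1/\epsilon)$ in the degree. Alternatively, it is worth at most a constant factor in the size together with $O(\log n)$ in the degree.

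**Corollary 1.1.** *There are absolute constants $c,C>0$ such that the following hold with high probability, for even $d\ge2$.*

1. *Fix $0<\epsilon<1/2$. If $d\le c\epsilon^3\log n$ and $d\le\omega\le n^{1/2-\epsilon}$, then degree-$d$ SoS cannot refute Exact Clique on $G(n,1/2)$.*
2. *If $\log^2n\le\Delta\le\sqrt n$ and $d\le\omega\le n/\big(\sqrt\Delta\,(d\log n)^C\big)$, then degree-$d$ SoS with the size axiom cannot refute an independent set of size $\omega$ in $G(n,\Delta/n)$.*

For fixed $\epsilon$, part (1) answers the first open problem of [Pan21], although its dependence on $\epsilon$ is cubic rather than quadratic. Part (2) answers the independent-set half of the second.

The next theorem shows that the degree in Theorem 1 must depend on $n$, and that the theorem is specific to graphs.

**Theorem 2.** *There is a constant $C$ such that, for every sufficiently large even $D$, there exist*

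1. *a 3-uniform hypergraph on at most $D^C$ vertices, and*
2. *a graph on at most $\exp(D^C)$ vertices,*

*each with the following property. For some integer $k\ge1$ we have $\mathrm{las}_D\ge Dk$, but there is no exact degree-10 pseudo-expectation of any size $\omega>k$.*

In part (1), a semidefinite program of polynomial size thus beats Lasserre relaxations of size $\exp(n^{\Omega(1)})$ by a polynomial factor.

## 2. Key technical ideas

### 2.1. Rich systems.

Call a system *rich* if every small feasible set extends to a non-exact solution of large value. We add up these solutions and reweight by a power of $X$, in the spirit of [BKS17]. This determines the top-degree moments. The size axiom then determines the others, as in the top-down construction of [Pan21].

Following [Pan21], we analyze the result by an Euler transform. In our setting the transform has a closed form. It yields a large positive diagonal term, and other terms that can be negative only where $X<\omega+d$. The reweighting makes those negligible. A related comparison between a rare event and a least eigenvalue appears in [KM21].

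### 2.2. Finding a rich subgraph.

A graph of large non-exact value need not be rich. We show that the common neighborhood of a suitable tuple of vertices is rich. The proof is dependent random choice (see [FS11]), with the tuple weighted by the pseudo-expectation. This is the only step that needs rank 2.

### 2.3. Ideas for Theorem 2.

With the size axiom, SoS can show that a monomial has pseudo-expectation exactly zero, use this to eliminate another monomial, and continue at no cost in degree. A non-exact solution only has to satisfy each step approximately.

To exploit this, we start from the Sink-of-DAG principle, which has a long refutation of this kind. For Sherali–Adams, [GHJ+22] showed that its low-degree refutations need huge coefficients, by iterating an argument from polynomial approximation. We need a dual statement for SoS and prove it directly, with the symmetry reduction of [RSST18, Pot19].

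We then secret-share each variable [Sha79] among many positions, so that every large set of positions can read every variable. The encoding only has to exist as a pseudo-expectation. This lets us keep it of polynomial size, using the method of [Gri01, Sch08].

### 2.4. Structure of the paper.

Sections 3–5 prove Theorem 1 and Corollary 1.1. Sections 6–7 prove Theorem 2.

**Notation.** We write $(y)_j=y(y-1)\cdots(y-j+1)$ and $\binom yj=(y)_j/j!$ for any $y$. Norms of polynomials are norms of their multilinear coefficient vectors.

## 3. The exact pseudo-expectation

**Definition 3.1.** A system is **$(r,D,\kappa)$-rich** if every feasible $I$ with $|I|\le r$ has a degree-$D$ pseudo-expectation $L_I$ such that $L_IX\ge\kappa$, and $L_I[x_Ig]=L_Ig$ whenever $\deg g\le D-r$.

**Proposition 3.1.** *Let $d=2r\ge2$, let $\omega\ge d$, and let $m\ge2$ be even. Suppose that a system of any rank, on at most $n$ elements, is $(r,m+4r,\kappa)$-rich with $\kappa>n^{5r/m}(\omega+d)$. Then it has an exact degree-$d$ pseudo-expectation of size $\omega$.*

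We give the construction here and prove positivity in Section 5.

Let $\mathcal I$ be the family of feasible $r$-sets. It is nonempty. Otherwise a maximal feasible set $I$ would have $|I|<r$, and $L_Ix_v=L_I[x_Ix_v]=0$ for all $v\notin I$, giving $L_IX=|I|<\kappa$.

Put $L=\sum_{I\in\mathcal I}L_I$. For $|A|=a\le d$, define
$$\widehat Ex_A=\binom{\omega-a}{d-a}^{-1}L\left[x_A\,X^m\binom{X-a}{d-a}\right].\tag{3.1}$$

**Lemma 3.1.** *$\widehat E$ satisfies the Clique and Size constraints.*

*Proof.* The Clique constraints are inherited from the $L_I$. For $a<d$ we have $\sum_{v\notin A}x_{A\cup\{v\}}=x_A(X-a)$. Use the identity
$$(y-a)\binom{y-a-1}{d-a-1}=(d-a)\binom{y-a}{d-a}$$
with $y=X$ and with $y=\omega$. It gives $\sum_{v\notin A}\widehat Ex_{A\cup\{v\}}=(\omega-a)\widehat Ex_A$, which is the Size constraint for $g=x_A$. □

## 4. Some preparation

### 4.1. Standard inequalities.

**Lemma 4.1.** *Let $L$ be a degree-$D$ pseudo-expectation.*

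1. *$L[fg]^2\le Lf^2\cdot Lg^2$ if $\deg f,\deg g\le D/2$. Also $|Lf|\le\|f\|_1$ if $\deg f\le D$.*
2. *Let $|S|\le D/2$. Then $Lx_S\ge0$. If $Lx_S=0$, then $L[x_Sg]=0$ whenever $\deg g\le D/2$. Otherwise $g\mapsto L[x_Sg]/Lx_S$ is a pseudo-expectation of degree $D-2|S|$.*
3. *If a univariate polynomial $f$ is nonnegative on $[0,\infty)$ and $2\deg g+\deg f<D$, then $L[g^2f(X)]\ge0$. In particular, $LX^t\ge(LX)^t$ for $1\le t<D$.*

*Proof.* Parts (1) and (2) follow from Cauchy–Schwarz and $x_S^2=x_S$. For (3), use the classical representation $f(y)=s_0(y)+ys_1(y)$, where $s_0,s_1$ are sums of squares and both summands have degree at most $\deg f$. Then substitute $X=\sum x_v^2$. For the last claim, take $f$ to be $y^t$ minus its tangent line at $LX$. □

### 4.2. Dependent random choice.

For a set or tuple $S$ of vertices, let $N[S]$ be the set of vertices that are equal or adjacent to each member of $S$. Thus $T\subseteq N[I]$ if and only if $I\subseteq N[T]$.

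**Lemma 4.2.** *Let $G$ be an $n$-vertex graph, let $r,t\ge1$ be integers, let $D'\ge2$ be even, and let $\kappa>0$. If*
$$\mathrm{las}_{D'+4t}(G)>(n+1)^{r/t}\kappa,$$
*then some induced subgraph of $G$ is $(r,D',\kappa)$-rich.*

*Proof.* Let $L$ attain $\mathrm{las}_{D'+4t}(G)$. For $|I|\le r$, call a tuple $T\in V^t$ *bad for $I$* if
$$T\subseteq N[I]\quad\text{and}\quad\mathrm{las}_{D'}\big(G[N[I]\cap N[T]]\big)<\kappa.$$
Fix $I$, and put $Y=\sum_{v\in N[I]}x_v$ and $A=\sum_{T\text{ bad for }I}x_T$.

Let $T$ be bad for $I$, and let $U$ be a tuple of length less than $t$. We claim that
$$L[x_Tx_UY]\le\kappa\,L[x_Tx_U].\tag{4.1}$$
If $L[x_Tx_U]=0$, both sides vanish. Otherwise, condition on $x_Tx_U$ by Lemma 4.1(2). The result has degree at least $D'$ and vanishes on $x_v$ for $v\notin N[T]$. Its restriction to the variables in $N[I]\cap N[T]$ is a pseudo-expectation for that induced subgraph. So it gives $Y$ a value below $\kappa$, proving (4.1).

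Summing (4.1) over $U\in N[I]^j$ gives $L[x_TY^{j+1}]\le\kappa L[x_TY^j]$ for $j<t$. Hence $L[x_TY^t]\le\kappa^tLx_T$.

Now $Y^t-A$ is a sum of monomials, and $L$ is nonnegative on monomials of degree at most $2t$. Therefore
$$(LA)^2\le LA^2\le L[AY^t]\le\kappa^t\,LA,$$
so $LA\le\kappa^t$.

There are at most $(n+1)^r$ sets $I$, while
$$\sum_{T\in V^t}Lx_T=LX^t\ge(LX)^t>(n+1)^r\kappa^t.$$
So some tuple $T$ is bad for no $I$. We show that $H=G[N[T]]$ is rich.

Let $I$ be a clique of $H$ with $|I|\le r$. Then $T\subseteq N[I]$, so $G[N[I]\cap N[T]]$ has a degree-$D'$ pseudo-expectation $L'$ of value at least $\kappa$. Define $L_I$ by substituting $x_v=1$ for $v\in I$ and $x_v=0$ for $v\notin N[I]$, and then applying $L'$.

Substitution preserves squares. Every non-edge inside $N[I]$ is disjoint from $I$, so the Clique constraints hold. Finally, $L_I[x_Ig]=L_Ig$ by construction, and $L_IX\ge\kappa$ because $L'x_v\le1$. □

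## 5. PSDness analysis

We return to the setting of Proposition 3.1.

### 5.1. Euler transform.

For $0\le j\le r$, put
$$f_j(y)=y^m\binom{y-\omega}j,\qquad c_j=\binom{\omega-d+j}j^{-1}.$$

**Lemma 5.1.** *Let $p=\sum_{I\in\mathcal I}p_Ix_I$ and $p^R=\sum_{I\in\mathcal I,\,I\supseteq R}p_Ix_I$. Then*
$$\widehat Ep^2=\sum_{|R|\le r}c_{|R|}\sum_{I'\in\mathcal I}L_{I'}\big[(p^R)^2f_{|R|}(X)\big].\tag{5.1}$$

*Proof.* Let $I,J\in\mathcal I$ and $u=|I\cap J|$. Since $|I\cup J|=d-u$, definition (3.1) reads
$$\widehat E[x_Ix_J]=\binom{\omega-d+u}u^{-1}L\left[x_Ix_JX^m\binom{X-d+u}u\right].$$
By Vandermonde's identity and cancellation, respectively,
$$\binom{X-d+u}u=\sum_{j=0}^u\binom{X-\omega}j\binom{\omega-d+u}{u-j},\qquad\frac{\binom{\omega-d+u}{u-j}}{\binom{\omega-d+u}u}=\binom ujc_j.$$
Thus $\widehat E[x_Ix_J]=\sum_{R\subseteq I\cap J}c_{|R|}L[x_Ix_Jf_{|R|}(X)]$. Multiply by $p_Ip_J$ and sum. □

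### 5.2. The diagonal term dominates.

*Proof (of Proposition 3.1).* Put $w=\omega+d$ and $Z=w^{m+r}$. We have $4\le w<\kappa\le n$, and hence $n^{-r}\le c_j\le1$.

On $[0,w]$, both $|f_j(y)|$ and $y^m$ are at most $Z$. For $y\ge w$ we have $\binom{y-\omega}j\ge1$. So for all $y\ge0$,
$$f_j(y)\ge-Z\qquad\text{and}\qquad f_j(y)\ge y^m-2Z.\tag{5.2}$$

Take a nonzero $p$ as in Lemma 5.1. The terms of (5.1) with $R=I'=I$ satisfy
$$L_I\big[p_I^2x_If_r(X)\big]=p_I^2\,L_If_r(X)\ge p_I^2(\kappa^m-2Z),$$
by (5.2) and Lemma 4.1(3). Every other term satisfies
$$L_{I'}\big[(p^R)^2f_{|R|}(X)\big]\ge-Z\,L_{I'}(p^R)^2\ge-Z\|p^R\|_1^2\ge-Z\,|\mathcal I|\sum_{I\supseteq R}p_I^2.$$
Each $I$ has $2^r$ subsets, and $|\mathcal I|\le n^r$. Summing,
$$\frac{\widehat Ep^2}{\|p\|_2^2}\ge n^{-r}\kappa^m-(2+2^rn^{2r})Z\ge n^{-r}\kappa^m-n^{4r}w^m>0.\tag{5.3}$$

Now let $p$ be any polynomial of degree at most $r$. While it has a monomial $x_A$ with $|A|<r$, replace that monomial by $(\omega-|A|)^{-1}\sum_{v\notin A}x_{A\cup\{v\}}$. Then delete the infeasible monomials. By Lemma 3.1 these steps preserve $\widehat Ep^2$, so $\widehat Ep^2\ge0$ by (5.3).

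The same procedure turns $1$ into $\binom\omega r^{-1}\sum_{I\in\mathcal I}x_I\ne0$. Hence $\widehat E1>0$, and $\widehat E/\widehat E1$ is the required pseudo-expectation. □

### 5.3. Last step.

*Proof (of Theorem 1).* Set
$$r=d/2,\quad h=\lceil\log n/\log\lambda\rceil,\quad m=12rh,\quad t=4rh,\quad\kappa=\sqrt\lambda\,(\omega+d).$$
Then $m+4r+4t\le32rh=D$. Both $(n+1)^{r/t}$ and $n^{5r/m}$ are less than $n^{1/(2h)}\le\sqrt\lambda$. Lemma 4.2 gives an $(r,m+4r,\kappa)$-rich induced subgraph. Apply Proposition 3.1 to it, and set the remaining variables to zero. □

*Proof (of Corollary 1.1).* (1) By [BHK+19], there is a constant $c_1$ such that $\mathrm{las}_D(G(n,1/2))\ge n^{1/2-c_1\sqrt{D/\log n}}$ with high probability. Take $\lambda=n^{\epsilon/3}$, so that $D\le64d/\epsilon$. For small $c$ and large $n$, the value is at least $n^{1/2-\epsilon/2}\ge\lambda(\omega+d)$.

(2) Let $G$ be the complement of $G(n,\Delta/n)$. By [JPR+21, Theorem 1.4], there is a constant $c_0$ such that, for $\log^2n\le\Delta\le\sqrt n$, with high probability
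$$\mathrm{las}_D(G)\ge(1-o(1))\frac n{D^{c_0}\sqrt\Delta\,\log n}.$$
Take $\lambda=2$ and $C=c_0+2$. □

## 6. Separations, I: an almost positive functional

From now on, variables may range over any finite sets. A function has **degree** at most $e$ if it is a sum of functions of at most $e$ variables each.

Fix integers $r\ge250$ and $J\ge1$, and put $W=4r$, $B=W^6$, $M=JW$. The **Sink-of-DAG** problem has a variable $z_0$ on level 0 and a variable $z_{\ell,i}$ for each *node* $(\ell,i)\in[M]\times[B]$, on level $\ell$. All variables take values in $\{0,\dots,B\}$. The value 0 means *inactive*, and a value $j\ne0$ points to node $j$ of the next level. A **violation** is a partial assignment of one of three kinds:

- $z_0=0$;
- a variable on level $\ell<M$ equals $j\ne0$, and $z_{\ell+1,j}=0$;
- a variable on level $M$ equals $j\ne0$.

**Proposition 6.1.** *There are a linear functional $\Lambda$ on functions of degree at most $2r$ and a probability distribution $\mu$ on assignments such that:*

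1. *$\Lambda1=1$;*
2. *$\Lambda f=0$ if all assignments in the support of $f$ contain one fixed violation;*
3. *$\Lambda p^2\ge-2^{-J}\,\mathbb E_\mu p^2$ whenever $\deg p\le r$.*

### 6.1. Two tools.

**Lemma 6.1** (cf. [RSST18, Pot19]). *Let a finite group act linearly on a finite-dimensional real space and preserve a quadratic form $Q$. Suppose the space is spanned by vectors each of which is fixed by one of the subgroups $\Gamma_1,\Gamma_2,\dots$. If $Q(p)\ge0$ for every $p$ fixed by some $\Gamma_i$, then $Q$ is PSD.*

*Proof.* Diagonalize $Q$ with respect to an invariant inner product. The projection onto the sum of its negative eigenspaces commutes with the group. If this projection is nonzero, some spanning vector has a nonzero image $p$. Then $p$ is fixed by some $\Gamma_i$ and $Q(p)<0$, a contradiction. □

Let $\nu$ be the distribution on $[B]$ that returns 1 with probability $W/(W+1)$, and a uniform element otherwise.

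**Lemma 6.2.** *Let $\Phi$ be a polynomial of degree at most $W$ that is nonnegative on $\{0,\dots,B\}$. Then, for $1\le o\le W$,*
$$\Phi(0)\le\Big(1+\frac1W\Big)\mathbb E_{s\sim\nu}\Phi(s),\qquad\Phi(0)\le\frac16\,\mathbb E_{s\sim\nu}\Big[\binom{s-1}o\Phi(s)\Big].$$

*Proof.* Let $\Phi^*=\max_{[0,B]}|\Phi|$. Markov's inequality for derivatives gives $|\Phi'|\le2W^2\Phi^*/B=2\Phi^*/W^4$ on $[0,B]$. So $|\Phi|\ge\Phi^*/2$ on a subinterval of length $W^4/4$.

The upper half of this subinterval contains $W^4/8$ integers, each at least $W^4/8$. They contribute at least $\Phi^*/(16W^2)$ to the uniform average $\overline\Phi$ of $\Phi$ over $[B]$. Hence
$$\Phi(0)\le\Phi(1)+2\Phi^*/W^4\le\Phi(1)+\overline\Phi/W,$$
which is the first inequality.

On the same integers, $\binom{s-1}o\ge s-1\ge W^4/9$. So the second expectation is at least $W^2\Phi^*/(144(W+1))$. This is at least $6\Phi^*$ because $W\ge1000$. □

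### 6.2. The functional.

For $s\in[B]^M$, generate an assignment as follows. Independently for each $\ell\in[M]$, choose a uniform $j_\ell\in[B]$ and a uniform $s_\ell$-subset $A_\ell\subseteq[B]$ containing $j_\ell$. Put $j_{M+1}=1$. Set $z_0=j_1$, set $z_{\ell,i}=j_{\ell+1}$ for $i\in A_\ell$, and make all other nodes inactive. Write $E_s$ for the resulting expectation. Only violations of the third kind occur.

A *monomial* is a product of indicators $[z_v=j]$ with $j\ne0$. Monomials with at most $e$ factors span the functions of degree at most $e$.

The expectation of a monomial factors over the independent pairs $(j_\ell,A_\ell)$. The factor for level $\ell$ is a polynomial in $s_\ell$ whose degree is at most the number $u$ of level-$\ell$ variables in the monomial. So for $\deg f\le W$, the value $E_sf$ is a polynomial in $s$ of degree at most $W<B$. We use this unique polynomial to define $E_sf$ also when some coordinates of $s$ are zero.

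Suppose a monomial has $u\ge1$ variables on level $\ell$ and none on level $\ell-1$. Then it places no condition on $j_\ell$, and its factor for level $\ell$ is $(s_\ell)_u/(B)_u$. This vanishes at $s_\ell=0$. Since $W$ variables cannot occupy $W+1$ consecutive levels, we obtain:

$(*)$ If $s_\ell=0$ for all $\ell>\tau$, then $E_s$ vanishes on every monomial of degree at most $W$ that involves a level $\ge\tau+W$.

Let $\nu_\tau$ draw $s_1,\dots,s_\tau$ independently from $\nu$ and set the other coordinates to zero. Define
$$\Lambda_\tau=\mathbb E_{s\sim\nu_\tau}E_s,\qquad\Lambda=\frac{\sum_{i=0}^{J-1}2^{-i}\Lambda_{iW}}{\sum_{i=0}^{J-1}2^{-i}}.$$
The functional $\Lambda_M$ is a true expectation, and we let $\mu$ be its distribution.

*Proof (of Proposition 6.1).* Part (1) is immediate. For the first two kinds of violation, the polynomial $E_sf$ in (2) vanishes on $[B]^M$, so it vanishes identically. For the third kind, write $f=f\cdot[z_{M,i}=j]$ and apply $(*)$ with $\tau\le M-W$.

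For (3), note that every $E_s$ is invariant under relabeling the nodes within each level, with pointers relabeled accordingly. A monomial of degree at most $r$ names at most $2r$ nodes. By Lemma 6.1, applied to $\Lambda p^2+2^{-J}\mathbb E_\mu p^2$, we may assume that $p$ is invariant under all relabelings that fix each of at most $2r$ *marked* nodes.

*Patterns.* A **pattern** $\pi$ declares each marked node $(\ell,i)$ to be *inactive* ($i\notin A_\ell$), *special* ($i=j_\ell$), or *ordinary* (neither). Each level has at most one special node. For $s\in[B]^M$, the probability of $\pi$ is
$$\phi_\pi(s)=\prod_\ell\frac{(s_\ell-1)_{o_\ell}\,(B-s_\ell)_{u_\ell}}{(B)_{w_\ell}},\tag{6.1}$$
where $w_\ell,o_\ell,u_\ell$ count the marked, ordinary and inactive marked nodes on level $\ell$.

Given $s$ and $\pi$, all outcomes lie in one orbit of the relabelings that fix the marked nodes. So $p$ is constant on them and equals its conditional expectation.

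This conditional expectation is a polynomial $p_\pi(s)$ of degree at most $r$. Indeed, the levels remain independent, and each $j_\ell$ is either fixed or uniform among the unmarked nodes. Given $j_\ell$, the other active unmarked nodes form a uniform set whose size is $s_\ell$ minus a constant.

Let $\Pi_\tau$ be the set of patterns whose marked nodes beyond level $\tau$ are all inactive. Put
$$P_\tau=\mathbb E_{s\sim\nu_\tau}\sum_{\pi\in\Pi_\tau}\phi_\pi(s)\,p_\pi(s)^2.$$
The factors of (6.1) beyond level $\tau$ equal 1 here, so every term is nonnegative. Also $P_M=\mathbb E_\mu p^2$.

*Removing distant levels.* Fix $\tau\le M-W$. Let $g$ be the indicator that all marked nodes beyond level $\tau+W$ are inactive. By $(*)$, $\Lambda_\tau[p^2(1-g)]=0$.

On $[B]^M$ we have $E_s[p^2g]=\sum_{\pi\in\Pi_{\tau+W}}\phi_\pi(s)p_\pi(s)^2$. Both sides have degree at most $W$ in $s$, so this is a polynomial identity. Hence
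$$\Lambda_\tau p^2=\mathbb E_{s\sim\nu_\tau}\sum_{\pi\in\Pi_{\tau+W}}\phi_\pi(s)\,p_\pi(s)^2.\tag{6.2}$$

*Bounding the negative terms.* The patterns in $\Pi_\tau$ contribute $P_\tau$ to (6.2). Any other pattern can contribute a negative amount only if it has an ordinary node on one of the levels $\tau+1,\dots,\tau+W$.

Take the absolute value of such a term. For each of these levels in turn, apply Lemma 6.2 to $\Phi(s_\ell)=(B-s_\ell)_{u_\ell}\,p_\pi(s)^2$. Since $|(-1)_o|=o!$, this replaces $s_\ell=0$ by $s_\ell\sim\nu$. The cost is a factor $1+1/W$ if $o_\ell=0$, and a factor $1/6$ otherwise.

The product of the costs is at most $(1+1/W)^W/6<1/2$, and what remains is the term of the same pattern in $P_{\tau+W}$. Therefore
$$\Lambda_\tau p^2\ge P_\tau-\tfrac12P_{\tau+W}.$$
This telescopes to $\sum_{i<J}2^{-i}\Lambda_{iW}p^2\ge P_0-2^{-J}P_M$. The denominator of $\Lambda$ is at least 1, so (3) follows. □

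## 7. Separations, II: encoding and rank reduction

### 7.1. Refuting with the size axiom.

**Definition 7.1.** A **$k$-elimination** of a system is a sequence of sets of size at most 4, ending with $\emptyset$, with the following property. For each member $S$, the ground set can be partitioned into at most $k$ groups so that, whenever $u\ne v$ lie in one group, $S\cup\{u,v\}$ contains a forbidden set or an earlier member.

**Lemma 7.1.** *A system with a $k$-elimination has no exact degree-10 pseudo-expectation of size $\omega>k$.*

*Proof.* Suppose $L$ is one. We may stop the sequence at its first empty member. We show by induction that $Lx_S=0$ for each member $S$, which contradicts $L1=1$.

Let $Y$ be the sum of the variables in one of the groups for $S$. For distinct $u,v$ in this group, $L[x_Sx_ux_v]=0$, by the Clique constraints or by induction and Lemma 4.1(2). Thus
$$0\le L\big[(x_S(1-Y))^2\big]=Lx_S-L[x_SY].$$
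Summing over the groups gives $\omega Lx_S=L[x_SX]\le kLx_S$, so $Lx_S=0$. □

### 7.2. An encoding of polynomial size.

Let $q,b,e\ge2$, let $\mathbb F$ be a prime field with $|\mathbb F|>\max(q,b)$, and put $K=(4q)^4(128e^2b^2)^5$.

For each $t\in[q]$ we choose a partition $\mathcal P_t$ of the *positions* $[K]$ into blocks of size $b$. We number the positions in each block by $\xi_{t,i}\in\{1,\dots,b\}$. Position $i$ carries a *label* $a_i\in\Sigma$, where $\Sigma$ is the space of polynomials of degree at most 4 over $\mathbb F$.

Two distinct positions $i,i'$ in one block of $\mathcal P_t$ give a **reading of $t$**. Its value is the intercept at 0 of the line through $(\xi_{t,i},a_i(t))$ and $(\xi_{t,i'},a_{i'}(t))$.

**Lemma 7.2.** *The partitions can be chosen so that the following holds. Let $\sigma_1(z),\dots,\sigma_q(z)\in\mathbb F$ be "secrets", each depending on at most 4 of some variables $z$. Then for each $z$ there is a real linear functional $\mathcal E_z$ on functions of the labels of degree at most $2e$, such that:*

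1. *$\mathcal E_z1=1$.*
2. *$\mathcal E_zf=0$ if $\deg f\le2e-2$ and one fixed reading of some $t$ differs from $\sigma_t(z)$ throughout the support of $f$.*
3. *If $f(z,a)$ has degree at most $2e$, then $z\mapsto\mathcal E_zf(z,\cdot)$ has degree at most $18e$. If $f=p^2$ with $\deg p\le e$, it is a sum of squares of functions of degree at most $17e$.*

*Proof.* *Expansion.* The number of *repeats* in a list is its length minus its number of distinct entries. We choose the partitions so that any $s\le8e$ blocks, listed together, have at most $5s/4$ repeats.

Take independent uniformly random partitions, and reveal the entries of $s$ specified blocks one at a time. Each entry is a repeat with conditional probability at most $2sb/K$. So more than $5s/4$ repeats occur with probability at most $(2s^2b^2/K)^{5s/4}$. There are at most $(qK)^s$ choices of blocks, so the total failure probability is at most $\sum_{s\ge1}4^{-s}<1$.

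*Derivations.* A **derivation** is an array $\gamma\in\mathbb F^{q\times K}$ such that $\sum_{i\in\beta}\gamma_{t,i}\xi_{t,i}=0$ for every $t$ and every $\beta\in\mathcal P_t$. Put
$$\alpha_\gamma(a)=\sum_{t,i}\gamma_{t,i}\,a_i(t),\qquad c_\gamma(z)=\sum_{t,i}\gamma_{t,i}\,\sigma_t(z).$$
The *size* of $\gamma$ is the number of pairs $(t,\beta)$ on which it is nonzero. The *weight* of a linear form in the labels is the number of positions it involves.

We claim that if $\gamma$ has size $s\le8e$, then $\alpha_\gamma$ has weight at least $s/2$. Each block used by $\gamma$ has at least two nonzero entries, so these entries occupy at least $2s-5s/4=3s/4$ positions. At most $s/4$ positions carry six or more entries, since each such position causes five repeats. Every other occupied position appears in $\alpha_\gamma$, because evaluations at up to five distinct points are linearly independent on $\Sigma$. This proves the claim.

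Call $\gamma$ *short* if its size is at most $4e$. The claim has two consequences:

- A sum or difference of two short derivations is short whenever its form has weight at most $2e$.
- Each form has at most one short derivation.

Let $\chi$ be a nontrivial additive character of $\mathbb F$. For a form $\alpha$ of weight at most $2e$, set $\mathcal E_z\chi(\alpha)=\chi(c_\gamma(z))$ if $\alpha$ has a short derivation $\gamma$, and $\mathcal E_z\chi(\alpha)=0$ otherwise. Extend linearly. The result commutes with conjugation and satisfies (1).

For (2), a reading of $t$ is a form $\alpha_0$ with a derivation $\gamma_0$ of size one, and $c_{\gamma_0}=\sigma_t$. By the two consequences above,
$$\mathcal E_z\big[f\,\chi(\theta(\alpha_0-\sigma_t(z)))\big]=\mathcal E_zf\qquad\text{for all }\theta\in\mathbb F.$$
Averaging over $\theta$ makes the left side zero.

For (3), if $\gamma$ is short then $c_\gamma$ depends on at most $16e$ variables. This gives the first assertion.

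For the second, write $p=\sum_\alpha p_\alpha(z)\chi(\alpha)$ over forms of weight at most $e$, with $\deg p_\alpha\le e$. Declare $\alpha\sim\alpha'$ if $\alpha-\alpha'$ has a short derivation. This is an equivalence relation. Let $\gamma_\alpha$ be the short derivation of $\alpha$ minus a fixed representative of its class. Within a class, $\gamma_\alpha-\gamma_{\alpha'}$ is the short derivation of $\alpha-\alpha'$. Hence
$$\mathcal E_zp^2=\sum_{\text{classes }\mathcal C}\Big|\sum_{\alpha\in\mathcal C}p_\alpha(z)\,\chi(c_{\gamma_\alpha}(z))\Big|^2.$$
The real and imaginary parts of each inner sum have degree at most $17e$. □

### 7.3. A separation in rank 4.

**Proposition 7.1.** *For every sufficiently large even $D_0$, there are an integer $k\ge1$ and a system of rank at most 4 on $D_0^{O(1)}$ elements that has a $k$-elimination and satisfies $\mathrm{las}_{D_0}\ge D_0k$.*

*Proof.* Use Proposition 6.1 with $r=17D_0$ and $J=D_0^2$. Apply Lemma 7.2 with $e=D_0$ and $b=2D_0$, taking the $q=MB+1$ Sink-of-DAG variables as secrets and $q<|\mathbb F|\le2q$.

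The ground set is $[K]\times\Sigma$, of size $n_0=D_0^{O(1)}$. A *reading pair* consists of two elements whose positions give a reading. Its value is computed from their labels. Forbid:

- two elements with the same position;
- a reading pair whose value is outside $\{0,\dots,B\}$;
- a union of one or two reading pairs whose values form a violation.

*The elimination.* Put $k=K/b$. List the reading pairs with value in $[B]$ for the variables on levels $M-1,M-2,\dots,0$, in that order, and finish with $\emptyset$.

Suppose $S$ reads $j$ on level $\ell$. Group the elements by the blocks of the partition for $z_{\ell+1,j}$. Two distinct elements of a group either share a position or read this variable. If they read 0, they form a violation with $S$. Otherwise they are forbidden or were listed earlier. For $\emptyset$, use the partition for $z_0$ in the same way.

*The non-exact solution.* Substitute $x_{(i,a)}=[a_i=a]$, and define $L^0f=\Lambda(z\mapsto\mathcal E_zf)$. Then $L^01=1$ and $L^0X=K$.

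If $S$ is infeasible, Lemma 7.2(2) shows that $z\mapsto\mathcal E_zx_S$ is zero or is supported on one violation. So $L^0x_S=0$.

Each $\mathcal E_z$ is a pseudo-expectation for the system with no forbidden sets. Lemma 7.2(3), Proposition 6.1(3) and Lemma 4.1(1) therefore give
$$L^0p^2\ge-2^{-J}\,\mathbb E_{z\sim\mu}\mathcal E_zp^2\ge-2^{-J}\|p\|_1^2\qquad(\deg p\le D_0/2).$$

It remains to repair this error. Let $\mathcal S$ be the family of feasible sets of size at most $D_0/2$, and write $f(S)$ for the value of $f$ at the indicator vector of $S$. If $p$ has only feasible monomials, Möbius inversion gives
$$\|p\|_1^2\le2^{D_0}|\mathcal S|^2\sum_{S\in\mathcal S}p(S)^2.$$
Put $\eta=2^{D_0-J}|\mathcal S|^2$ and
$$Lf=\frac{L^0f+\eta\sum_{S\in\mathcal S}f(S)}{1+\eta|\mathcal S|}.$$
This satisfies the Clique constraints, so infeasible monomials of $p$ do not affect $Lp^2$. By the bounds above, $L$ is a pseudo-expectation. For large $D_0$ we have $\eta|\mathcal S|\le2^{D_0-J}n_0^{3D_0}\le1$, and so $LX\ge K/2=D_0k$. □

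For the rest of this section, fix this system with $D_0=6D^2$. Write $V$ for its ground set, $n_0=|V|$, and $\mathcal F$ for its forbidden sets, so that $|\mathcal F|\le n_0^4$. We keep $L$ and $k$. The symbols $K$, $b$, $\mathbb F$ and $\Sigma$ now refer to a second encoding.

### 7.4. From rank 4 to rank 3.

*Proof (of Theorem 2(1)).* Apply Lemma 7.2 with $b=n_0$, $e=D$ and $n_0^4<|\mathbb F|\le2n_0^4$. There is one secret for each $P\in\mathcal F$, namely the bit string $(x_v)_{v\in P}$ coded as a field element. On the ground set $V\times[K]\times\Sigma$, which has size $D^{O(1)}$, forbid:

- (i) two elements with the same position and different labels;
- (ii) a reading pair for $P$, unless it reads a string that contains a zero;
- (iii) a reading pair for $P$ whose string is zero at $v$, together with an element whose first coordinate is $v$ (possibly one of the pair).

*The non-exact solution.* Substitute $y_{(v,i,a)}=x_v\,[a_i=a]$, and put $L'f=L(x\mapsto\mathcal E_xf)$. Since $D_0\ge34D$, Lemma 7.2 gives the Default and PSDness constraints at degree $D$.

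Let $S$ be infeasible. In case (i), $y_S=0$. In case (iii), for each $x$ either $x_v=0$ or the reading is wrong, so $\mathcal E_xy_S=0$. In case (ii), $\mathcal E_xy_S$ vanishes unless $x_P=1$. All its monomials then contain $P$, so $L$ sends it to zero.

Finally, the new variables sum to $KX$, so the value is at least $D_0kK$.

*A $kK$-elimination.* A *lift* of $S\subseteq V$ consists of one element with first coordinate $v$ for each $v\in S$.

First list all lifts of all $P\in\mathcal F$. For a lift of $P$, use the $n_0K/b=K$ groups $\{v\}\times\beta\times\Sigma$ with $v\in V$ and $\beta\in\mathcal P_P$. Two distinct elements of a group fall under (i) or (ii), or fall under (iii) together with the lift.

Then list the lifts of the members of the old elimination, in order. Use the groups $(\text{old group})\times\{i\}\times\Sigma$. Two distinct elements of such a group either fall under (i) or have distinct first coordinates. In the latter case, the union contains a lift of a forbidden set or of an earlier member.

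*Uniformity.* Every forbidden set now has size 2 or 3. Replace each forbidden pair by all triples containing it. Then $L'$ remains a pseudo-expectation. Put the formerly forbidden pairs at the start of the elimination, each with two groups that separate its elements. Lemma 7.1 completes the proof, with $kK$ in place of $k$. □

### 7.5. From rank 4 to graphs.

To make constraint (iii) pairwise, we use true secret sharing and let each element store the randomness used to share its own bit.

*Proof (of Theorem 2(2)).* Choose primes $b$ and $|\mathbb F|$ with $n_0^4<b<|\mathbb F|\le4n_0^4$. The positions are the $K=b^2$ points of the affine plane of order $b$. Give each $P\in\mathcal F$ its own parallel class $\mathcal P_P$, and number the points on each of its lines by $\xi_{P,i}\in\{1,\dots,b\}$.

For $v\in P\in\mathcal F$ and $\beta\in\mathcal P_P$, take independent uniform *slopes* $\theta_{P,v,\beta}\in\mathbb F$. Let $\theta_v$ be the list of slopes with middle index $v$. Let $a_i$ be the list of *shares*
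$$a_i(P,v)=x_v+\xi_{P,i}\,\theta_{P,v,\beta},\qquad\text{where }i\in\beta\in\mathcal P_P.\tag{7.1}$$
Two positions on a line of $\mathcal P_P$ read $(x_v)_{v\in P}$ by interpolation.

Let $\theta$ and $a$ be possible values of the lists $\theta_v$ and $a_i$. Say that $(v,\theta)$ *agrees* with $(i,a)$ if (7.1) holds with $x_v=1$ for every $P\ni v$. The vertices of the graph are the quadruples $(v,\theta,i,a)$ whose two halves agree. There are $\exp(D^{O(1)})$ of them. Two vertices are non-adjacent if:

- (i) they have the same $v$ and different $\theta$, or the same $i$ and different $a$;
- (ii) they read the all-ones string for some $P$; or
- (iii) the first half of one does not agree with the second half of the other.

*A $kK$-elimination.* Use the sequence of lifts from Section 7.4. For a lift of $P$, group the vertices by $v$ and by the line of $\mathcal P_P$ through $i$. This gives $n_0b\le K$ groups. Two distinct vertices of a group that avoid (i) form a reading pair for $P$. If both avoid (iii) with every vertex of the lift, they read all ones and fall under (ii). For the remaining lifts, group by the old group of $v$ and by $i$, and argue as before.

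*The non-exact solution.* Substitute $y_{(v,\theta,i,a)}=x_v\,[\theta_v=\theta]\,[a_i=a]$, average over the slopes, and apply $L$. Monomials that contain a pair of type (i) or (iii) vanish identically. Those that contain a pair of type (ii) vanish unless $x_P=1$. The new variables again sum to $KX$. It remains to check the degree and PSDness.

A monomial of degree $s$ in $y$ is a combination of terms $x_U\chi(\alpha)$. Here $|U|\le s$, and $\alpha$ is a linear form in $(\theta_v)_{v\in U}$ and the shares at $s$ or fewer positions. By (7.1) we can write $\alpha=\rho(x)+\psi(\theta)$ with $\rho,\psi$ linear.

We claim that if $\psi=0$, then $\rho$ involves at most $2s^2$ variables. Suppose $x_v$ occurs in $\rho$ and $v\notin U$. Then some share $a_i(P,v)$ occurs in $\alpha$. Its slope can only cancel against a share $a_{i'}(P,v)$ at another position on the same line. Two positions determine $P$, so there are at most $s+4\binom s2\le2s^2$ variables in total.

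Averaging over the slopes keeps only the terms with $\psi=0$. So a monomial of degree at most $D$ becomes a polynomial in $x$ of degree at most $3D^2$.

For $\deg p\le D/2$, collect terms as $p=\sum_\psi p_\psi(x)\chi(\psi(\theta))$. Then $\mathbb E_\theta p^2=\sum_\psi|p_\psi|^2$. Apply the claim with $s=D$ to the difference of two terms of $p_\psi$. It shows that their forms $\rho$ differ in at most $2D^2$ variables.

Multiplying $p_\psi$ by $\chi(-\rho)$ for one of its terms therefore gives a function of degree at most $3D^2=D_0/2$, with the same absolute value. Hence $L|p_\psi|^2\ge0$.

Thus the graph has $\mathrm{las}_D\ge D_0kK$, and Lemma 7.1 completes the proof, with $kK$ in place of $k$. □

## 8. Conclusion

On every graph, the size axiom can be traded for a controlled loss in size and degree. On 3-uniform hypergraphs it can reduce the degree from $n^{\Omega(1)}$ to a constant. Three questions remain.

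1. For constant $\lambda$ and $d=10$, the degree needed in Theorem 1 lies between $(\log n)^{\Omega(1)}$ and $O(\log n)$. What is its true order?
2. Can the dependence on $n$ be removed for independent sets in graphs of constant average degree? Theorem 1 loses too much to apply to the bounds of [KPX24].
3. Does a similar transfer hold for the partite encoding of clique, which has one equation for each block of vertices?
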